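\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\begin{center}
{\LARGE\textsc{Limits of Bayesian Traffic Data Reconstruction\\[1mm] on Planar Road Networks}}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\subsubsection*{abstract:}
Kataoka, Yasuda, and Tanaka reconstruct unobserved traffic densities with a Gaussian Markov random field, and they evaluate the error on a fully connected substitute for the road network.
We determine how small the error can be, under their prior, on planar networks in which at most $k$ roads meet at an intersection.
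Let $\xi\le J$ be the variance and interaction parameters, and let $q\le 1/2$ be the fraction of observed roads.
For $k=3,4,6$, the least mean square error over all such networks and all reconstruction methods is
\begin{align*}
\frac{\tan(\pi/k)}{2\pi kJ}\ln\frac{1}{\xi/J+\tilde q}+O(1/J),
\end{align*}
where $\tilde q=q/\ln(e/q)$ for random sensors and $\tilde q=q$ for sensors designed together with the network.
The honeycomb, square, and triangular grids attain the first value, and grids with attached trees attain the second.
The lower bounds hold for every $k\ge3$.
If a fraction $b$ of the roads may be overpasses, $b$ is added to the denominator inside the logarithm.

\section{Introduction}

Traffic sensors cover only a part of the roads of a city, and the state of the other roads has to be inferred.
Kataoka et al.~\cite{KYFT,KYT} proposed to do this with a Gaussian Markov random field (MRF) in which two roads interact when they share an intersection.
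In reference~\cite{KYT}, the mean square error (MSE) of the method was evaluated after replacing the road network by a complete graph with pair coupling $J/n$.
Its minimum was found to be $1/(\xi+J)$ at every missing rate $p$.
The growth of the error with $p$ in simulations was therefore ascribed mainly to model errors, and the analysis of structured networks was left for future work.

The most evident structure of a road network is that it is nearly planar and that few roads meet at each intersection.
We ask how much error this structure alone forces, when the reconstruction method and the layout of the city are both chosen as well as possible.
Suppose that at most $k$ roads meet at an intersection, that at most a fraction $b$ of the roads are overpasses, and that a fraction $q=1-p$ is observed.
For $k=3,4,6$, $\xi\le J$, and $q\le1/2$, we prove that the optimal errors for designed and for random sensors are
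\begin{align}
E_{\mathrm{des}}=\frac{\kappa}{J}\ln\frac{1}{\xi/J+b+q}+O(1/J),\qquad
E_{\mathrm{rand}}=\frac{\kappa}{J}\ln\frac{1}{\xi/J+b+q/\ln(e/q)}+O(1/J),
\label{eq:main}
\end{align}
uniformly in all the parameters, where
\begin{align}
\kappa:=\frac{\tan(\pi/k)}{2\pi k}.
\label{eq:kappa}
\end{align}
The lower bounds are valid for every $k\ge 3$.
For example, with random sensors, no planar city with at most four-way intersections improves on a large square grid by more than an additive $O(1/J)$.

Logarithmic lower bounds on planar graphs of bounded degree are well known.
They were obtained for effective resistances by Jonasson and Schramm~\cite{JS} and by Gurel-Gurevich and Nachmias~\cite{GN}, the latter building on reference~\cite{BS}, and for Green functions by Lee~\cite{Lee}.
The result closest to ours is that of Kelner, Lee, Price, and Teng~\cite{KLPT}, who showed that the $j$th Laplacian eigenvalue is $O(j/n)$.
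This gives the logarithmic order of the error, with an unspecified coefficient.
On the single lattice $\mathbb{Z}^2$, Bolthausen and Velenik~\cite{BV} found the leading term of the variance of a related, weakly pinned field, with a remainder of $\ln\ln$ order.
The three regular grids were conjectured to be extremal for a different quantity, the cover time, with a constant that also contains $\tan(\pi/k)$~\cite{DPRZ,Men}.
Equation~(\ref{eq:main}) gives the exact coefficient over all networks, and its remainder is bounded.
This precision is needed to separate the two kinds of sensors, because their errors differ only by a $\ln\ln$ term.

In the first part of this paper we derive the lower bounds, and in the second part we construct networks that attain them.
Section~\ref{sec:scheme} defines the model and its error.
In section~\ref{sec:lower}, we deduce the lower bounds from an exponential inequality for the prior variances.
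The constructions are given in section~\ref{sec:upper}, and section~\ref{sec:conclusion} contains our conclusions.
The exponential inequality, which is the main new tool, is proved in appendix~\ref{app}.

\section{Scheme of Bayesian Reconstruction on Road Networks}\label{sec:scheme}

\subsection{MRF Model and Averaged Mean Square Error}

A road network is a finite simple graph, whose vertices are called intersections and whose edges are called roads.
We denote the set of roads by $V=\{1,\ldots,n\}$.
Let $\cN_k(b)$ be the class of networks that have at most $k$ roads at each intersection and that become planar after the deletion of at most $bn$ roads, which we call overpasses.
Throughout, $k\ge3$, and $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

The prior probability of reference~\cite{KYT} is
\begin{align}
P(\bm x)\propto\exp\Big(\bm h^\T\bm x-\frac{\xi}{2}|\bm x|^2-\frac J2\bm x^\T L\bm x\Big),\qquad
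\bm x^\T L\bm x:=\sum_{v}\ \sum_{i<j\text{ meeting at }v}(x_i-x_j)^2,
\label{eq:prior}
\end{align}
where $v$ runs over the intersections and $\xi,J>0$.
We put
\begin{align*}
s:=\xi/J,\qquad \Lambda:=\ln(e/q).
\end{align*}
Let $\cO$ be the set of observed roads and let $\cM:=V\setminus\cO$.
The set $\cO$ may be random, but it is independent of $\bm x$.
For $a>0$, we define
\begin{align*}
G(a):=(a+L)^{-1},\qquad \Gamma^{\cO}(a):=(a+L_{\cM\cM})^{-1},
\end{align*}
where the second matrix is extended by zeros to size $n\times n$.
It is also defined for $a=0$ if the network is connected and $\cO\ne\emptyset$.

The posterior covariance is $\Gamma^{\cO}(s)/J$.
Hence, the expected total square error of the posterior mean, divided by the expected number of missing roads, is
\begin{align}
E:=\frac{\Ex\tr\Gamma^{\cO}(s)}{J\,\Ex|\cM|}.
\label{eq:E}
\end{align}
For a fixed number of missing roads, this is the averaged MSE of reference~\cite{KYT} in the absence of model errors.
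It does not depend on $\bm h$.
Since the posterior mean minimizes the square error, every other method, including one with wrong parameters, has error at least $E$.

We define $E_{\mathrm{des}}$ as the infimum of $E$ over the networks in $\cN_k(b)$ and the fixed sets $\cO$ with $|\cO|\le qn$.
We define $E_{\mathrm{rand}}$ as the infimum over the same networks when each road is observed independently with probability $q$.

\subsection{Elementary Properties of the Posterior Covariance}

We write $\preceq$ for the order of Hermitian matrices.
The matrix $\Gamma^{\cO}(a)$ decreases when $a$ or $L$ increases.
Gaussian conditioning gives
\begin{align}
\Gamma^{\cO}=G-G_{V\cO}(G_{\cO\cO})^{-1}G_{\cO V},\qquad
\Gamma^{\cO\cup\{j\}}=\Gamma^{\cO}-\frac{\Gamma^{\cO}\bm e_j\bm e_j^\T\Gamma^{\cO}}{\Gamma^{\cO}_{jj}}\quad(j\in\cM).
\label{eq:condition}
\end{align}

By the Neumann series, $G_{ii}$ is a sum of positive weights over the closed walks from $i$ through adjacent roads, and $\Gamma^{\cO}_{ii}$ is the sum over those walks that avoid $\cO$.
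A union bound gives $G_{ii}-\Gamma^{\cO}_{ii}\le\sum_{j\in\cO}(G_{ii}-\Gamma^{\{j\}}_{ii})$.
Summing over $i$ and using equation~(\ref{eq:condition}), we obtain
\begin{align}
\tr\Gamma^{\cO}\ge\tr G-\sum_{j\in\cO}\frac{(G^2)_{jj}}{G_{jj}}.
\label{eq:union}
\end{align}
This is a case of the known submodularity of variance reduction~\cite{MGS}.

If $A\succeq A'\succeq a>0$ and $A-A'$ has rank at most $r$, then $A'^{-1}-A^{-1}=A'^{-1}(A-A')A^{-1}$ has rank at most $r$ and lies between $0$ and $1/a$.
Therefore,
\begin{align}
0\le\tr A'^{-1}-\tr A^{-1}\le r/a.
\label{eq:rank}
\end{align}
We shall often \emph{detach} an end of a road, that is, move it to a new intersection of its own.
This keeps the set $V$ and removes at most $k-1$ squares from $\bm x^\T L\bm x$, so its effect is controlled by equation~(\ref{eq:rank}).

\section{Lower Bounds for Arbitrary Road Networks}\label{sec:lower}

\subsection{Prior Variances on Planar Networks}

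Planarity enters our analysis only through the following inequality (see appendix~\ref{app} for its proof).

\begin{proposition}\label{prop}
For every network in $\cN_k(0)$ and every $a>0$,
\begin{align}
\frac1n\sum_{i\in V}\exp\Big(-\frac{G_{ii}(a)}{\kappa}\Big)\le Ca.
\label{eq:key}
\end{align}
\end{proposition}

By Jensen's inequality, equation~(\ref{eq:key}) implies
\begin{align}
\frac1n\tr G(a)\ge\kappa\ln\frac1a-C.
\label{eq:trace}
\end{align}
It also shows that few roads have a variance much below this value, which we shall need for random sensors.

A network in $\cN_k(b)$ is reduced to a planar one by detaching both ends of every overpass.
This lowers $L$ by a matrix of rank at most $2kbn$.
From monotonicity and equation~(\ref{eq:rank}), we have
\begin{align}
\tr\Gamma^{\cO}(s)\ge\tr\Gamma^{\cO}(a)\ge\tr\Gamma^{\cO}_{\mathrm{planar}}(a)-2kn\qquad\text{for all }a\ge s+b.
\label{eq:reduce}
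\end{align}
In the next subsection, $G$ and $\Gamma^{\cO}$ refer to the planar network.

\subsection{Effect of Designed and Random Sensors}

First, let $\cO$ be any set with $|\cO|\le qn$, and take $a=s+b+q$.
We use the rank argument that is standard for design problems~\cite{MW}.
By equation~(\ref{eq:condition}), $G(a)-\Gamma^{\cO}(a)$ has rank at most $qn$ and lies between $0$ and $1/a$, so its trace is at most $n$.
Equation~(\ref{eq:trace}) leads to
\begin{align}
\frac1n\tr\Gamma^{\cO}(a)\ge\kappa\ln\frac1{s+b+q}-C.
\label{eq:low-des}
\end{align}

Next, let $\cO$ be a random set that contains each road with probability at most $q$.
We take $a=s+b+q/(\kappa\Lambda)$ and $G=G(2a)$.
From equation~(\ref{eq:union}),
\begin{align*}
\Ex\tr\Gamma^{\cO}(2a)\ge\tr G-q\sum_{j\in V}\frac{(G^2)_{jj}}{G_{jj}}.
\end{align*}
We call road $j$ exceptional if $G_{jj}<\kappa\Lambda$.
By equation~(\ref{eq:key}), the number of exceptional roads is at most $Cane^{\Lambda}\le Can/q$.
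Since $G^2\preceq G/(2a)$, each of them contributes at most $q/(2a)$ to the subtracted term, and together they contribute at most $Cn$.
Every other road contributes at most $a(G^2)_{jj}$.
Moreover, for every eigenvalue $\lambda\ge0$ of $L$,
\begin{align*}
\frac1{\lambda+2a}-\frac{a}{(\lambda+2a)^2}=\frac{\lambda+a}{(\lambda+2a)^2}\ge\frac1{\lambda+4a}.
\end{align*}
Thus, by equation~(\ref{eq:trace}),
\begin{align}
\frac1n\Ex\tr\Gamma^{\cO}(2a)\ge\frac1n\tr G(4a)-C\ge\kappa\ln\frac1{s+b+q/\Lambda}-C.
\label{eq:low-rand}
\end{align}
Since $\Ex|\cM|\le n$, equations~(\ref{eq:E}) and (\ref{eq:reduce})--(\ref{eq:low-rand}) prove our first result.

\begin{theorem}\label{thm:lower}
Let $k\ge3$, $\xi,J>0$, $b\ge0$, and $0<q<1$.
The following bounds hold on every network in $\cN_k(b)$, with a constant $C$ that depends only on $k$.
\begin{enumerate}
\item[(i)] If $|\cO|\le qn$, then $\displaystyle JE\ge\kappa\ln\frac1{\xi/J+b+q}-C$.
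\item[(ii)] If each road belongs to $\cO$ with probability at most $q$, then $\displaystyle JE\ge\kappa\ln\frac1{\xi/J+b+q/\ln(e/q)}-C$.
\end{enumerate}
\end{theorem}

Part (ii) does not require the roads to be selected independently.
In particular, it covers a uniformly random set of a fixed size.

\section{Road Networks that Attain the Lower Bounds}\label{sec:upper}

In this section, we assume $k\in\{3,4,6\}$, $0<s\le1$, $0\le b\le1$, and $0<q\le1/2$.

\subsection{Prior Variances on Regular Grids}

For $\ell\ge4$, we define a periodic grid $T_\ell$ whose cells are indexed by $(\mathbb Z/\ell\mathbb Z)^2$.
For $k=4$, each cell has one intersection, which is joined to the cells displaced by $(1,0)$ and $(0,1)$.
For $k=6$, we add the displacement $(1,-1)$.
For $k=3$, each cell has a black and a white intersection, and the black one is joined to the white ones displaced by $(0,0)$, $(1,0)$, and $(0,1)$.
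The number of roads is $n=\gamma\ell^2$, where $\gamma=2$ for $k=4$ and $\gamma=3$ otherwise.
The symmetries of $T_\ell$ act transitively on its roads.

Let $B$ be the unsigned intersection--road incidence matrix.
Then $L=2k-B^\T B$, while $2k-BB^\T$ is the usual Laplacian on the intersections.
The two matrices have the same eigenvalues, apart from the eigenvalue $2k$.
Hence, each wave vector $\bm\theta\in(2\pi/\ell)\mathbb Z^2\cap(-\pi,\pi]^2$ gives one eigenvalue
\begin{align*}
\lambda(\bm\theta)=
\begin{cases}
3-\sqrt{9-\tau(\bm\theta)} & k=3\\
4-2\cos\theta_1-2\cos\theta_2 & k=4\\
\tau(\bm\theta) & k=6,
\end{cases}
\qquad
\tau(\bm\theta):=6-2\cos\theta_1-2\cos\theta_2-2\cos(\theta_1-\theta_2),
\end{align*}
and all the remaining eigenvalues are at least $3$.

We have $\lambda(\bm\theta)\ge c|\bm\theta|^2$ and $\lambda(\bm\theta)=\bm\theta^\T Q\bm\theta+O(|\bm\theta|^4)$, where $\sqrt{\det Q}=\sqrt3/6,\ 1,\ \sqrt3$ for $k=3,4,6$, respectively.
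In all three cases,
\begin{align*}
\frac{1}{4\pi\gamma\sqrt{\det Q}}=\kappa.
\end{align*}
For $\bm\theta\ne0$ and $a\ge0$, replacing $\lambda(\bm\theta)$ by $\bm\theta^\T Q\bm\theta$ changes $1/(a+\lambda)$ by $O(1)$.
Averaging the result over the square of side $2\pi/\ell$ centered at $\bm\theta$ changes it by $O(\ell^{-1}|\bm\theta|^{-3})$.
The sum of all these changes is $O(\ell^2)$.
Integration over $c\ell^{-2}\le\bm\theta^\T Q\bm\theta\le C$ now gives
\begin{align}
\frac1n\sum_{\lambda\ne0}\frac1{a+\lambda}\le\kappa\ln\Big(1+\frac1{a+\ell^{-2}}\Big)+C\qquad(a\ge0),
\label{eq:torus}
\end{align}
where the sum runs over the nonzero eigenvalues of $L$.
Including the zero eigenvalue, we find
\begin{align}
g(a):=\frac1n\tr G(a)\le\kappa\ln(1+1/a)+C\qquad(a\ge\ell^{-2}).
\label{eq:g}
\end{align}

\subsection{Random Sensors on Regular Grids}\label{sec:grid}

We take $\ell\ge1/s$ and let each road of $T_\ell$ become observed at an independent exponential time of rate one.
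Let $\cO_t$ be the observed set at time $t$, and put $\Gamma=\Gamma^{\cO_t}(s)$ and $K(t):=\Ex\,\Gamma$.
The matrix $K(t)$ is positive definite, and by symmetry its diagonal entries have a common value $v(t)$.
The following argument turns the learning-curve approximation of Sollich~\cite{Sollich} into an inequality.
A similar convexity step is used in reference~\cite{CETW}.

From equation~(\ref{eq:condition}) and the Cauchy--Schwarz inequality, every vector $\bm y$ satisfies
\begin{align*}
\bm y^\T K'(t)\bm y=-\sum_{j\in V}\Ex\frac{(\Gamma\bm y)_j^2}{\Gamma_{jj}}\le-\sum_{j\in V}\frac{(K\bm y)_j^2}{v(t)},
\end{align*}
where $0/0$ is read as $0$.
Thus $K'\preceq-K^2/v$, which means $(K^{-1})'\succeq1/v$.
With $m(t):=\int_0^t dt'/v(t')$, we obtain
\begin{align}
K(t)\preceq G\big(s+m(t)\big),\qquad v(t)\le g\big(s+m(t)\big).
\label{eq:ode}
\end{align}
We now set $t=-\ln(1-q)\ge q$ and $m=m(t)$.
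Since $dt=v\,dm$, equations~(\ref{eq:g}) and (\ref{eq:ode}) show that, if $m\le1$,
\begin{align*}
q\le\int_0^m g(s+m')\,dm'\le Cm\ln(e/m).
\end{align*}
The right side is at most $C\sqrt m$, so $m\ge cq^2$ and $\ln(e/m)\le C\Lambda$.
Therefore $m\ge cq/\Lambda$, which is also true if $m>1$.
It follows that $v(t)\le\kappa\ln\big(1/(s+q/\Lambda)\big)+C$.

We make the grid planar by detaching one end of each of the $O(\ell)$ roads that wrap around the torus.
The result is a connected $\ell\times\ell$ piece of the regular grid with dead ends on its border.
By equation~(\ref{eq:rank}), $\tr\Gamma^{\cO}(s)$ increases by at most $C\ell/s\le Cn$.
The factor $n/\Ex|\cM|\le1+2q$ costs only an additive constant, because $q\ln(\Lambda/q)$ is bounded.
Hence, the planar grid satisfies
\begin{align}
JE\le\kappa\ln\frac1{s+q/\Lambda}+C\quad\text{with random sensors},\qquad
JE\le\kappa\ln\frac1s+C\quad\text{with no sensors}.
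\label{eq:up-grid}
\end{align}

On this grid, a careful placement of the sensors gains only a constant.
Indeed, take any set of at most $qn$ roads of $T_\ell$ and move it by a uniformly random symmetry.
The error is unchanged, and each road is observed with probability at most $q$.
Since $T_\ell\in\cN_k(Cs)$, theorem~\ref{thm:lower}(ii) gives $JE\ge\kappa\ln\big(1/(s+q/\Lambda)\big)-C$, and detaching roads only increases the error.
A different network is therefore needed to attain theorem~\ref{thm:lower}(i).

\subsection{Districts with a Single Gate}

Let $\ell=2^d\ge4$.
A row of $T_\ell$ consists of the cells with a given second coordinate.
For each road between rows $\ell-1$ and $0$, we detach its end in row $0$.
This gives a connected cylindrical network, which can be drawn in an annulus.
The shift $R$ along the rows is a symmetry, and it divides the roads into $\gamma\ell$ orbits of size $\ell$.

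We choose one orbit $X$ of the new dead-end roads.
Their free ends lie on a common face, and we identify them, in cyclic order, with the leaves of a complete binary tree of depth $d$ drawn in that face.
At the root of the tree we add a dead-end road $o$, which we call the gate.
We call the resulting planar network a district.
It has at most $k$ roads at each intersection, and its number of roads $n_\ell$ lies between $\ell^2$ and $4\ell^2$.

Let $\bm x$ be the Gaussian vector on the district with $x_o=0$ and density proportional to $\exp(-\bm x^\T L\bm x/2)$.
Its covariance is $\Gamma^{\{o\}}(0)$.
For a linear functional $f$, the variance of $f(\bm x)$ is the maximum of $f(\bm y)^2$ subject to
\begin{align}
y_o=0,\qquad \bm y^\T L\bm y\le1.
\label{eq:constraint}
\end{align}
Let $\bm z$ be the restriction of $\bm x$ to the cylinder, and let $\Pi$ denote averaging over each orbit.
Then $|\bm z|^2=|\bm z-\Pi\bm z|^2+|\Pi\bm z|^2$, and we bound the two terms separately.

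First, let $L_T$ and $L_Z$ be the matrices of the torus and of the cylinder.
Both preserve the eigenspaces of $R$, which we label by the eigenvalues $e^{\mathrm i\phi}$ with $\phi\in(2\pi/\ell)\mathbb Z\cap(-\pi,\pi]$.
Each road of the cylinder is joined to its shift by a chain of boundedly many adjacent roads.
Hence $|R\bm y-\bm y|^2\le C\bm y^*L_Z\bm y$, and $L_Z\succeq c\phi^2$ on the eigenspace $\phi$.
The matrix $L_T-L_Z\succeq0$ is supported on boundedly many orbits, so it has bounded rank on each eigenspace.
The quadratic form of the district dominates that of the cylinder, and equations~(\ref{eq:rank}) and (\ref{eq:torus}) give
\begin{align*}
\Ex|\bm z-\Pi\bm z|^2\le\sum_{\phi\ne0}\tr(L_Z|_\phi)^{-1}
\le\sum_{\phi\ne0}\Big(\tr(L_T|_\phi)^{-1}+\frac C{\phi^2}\Big)\le\gamma\ell^2(\kappa\ln\ell^2+C).
\end{align*}

Next, suppose that $\bm y$ satisfies equation~(\ref{eq:constraint}).
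By the Cauchy--Schwarz inequality, its means over the tree roads of depths $j-1$ and $j$ differ by at most $2^{-j/2}$, where the gate has depth $0$.
Its mean over $X$ differs from its mean at depth $d$ by at most $2^{-d/2}$.
Thus, the mean over $X$ is bounded by a constant.
Any road of the cylinder is joined to $X$ by a chain of adjacent roads that visits each orbit at most once.
The $\ell$ shifts of this chain are disjoint and contain at most $\gamma\ell^2$ steps in total.
The mean of $\bm y$ over any orbit therefore differs from its mean over $X$ by at most $\sqrt{\gamma\ell^2}/\ell=\sqrt\gamma$.
This shows that $\Ex|\Pi\bm z|^2\le C\ell^2$.

Finally, there are fewer than $2\ell$ tree roads, and each has variance at most $d$.
Adding the three contributions, we obtain
\begin{align}
\tr\Gamma^{\{o\}}(0)\le n_\ell(\kappa\ln\ell^2+C).
\label{eq:district}
\end{align}

\subsection{Districts Joined by Sensors or by Overpasses}

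To use designed sensors, we take the least admissible $\ell$ with $\ell^2\ge1/q$, so that $\ell^2\le8/q$.
We take any number of districts, join the free ends of their gates by a path, and observe the gates.
The network is connected and planar, and $|\cO|\le qn$.
Given the gates, the districts are independent.
Every road $i$ of the path is adjacent to a gate and has $\Gamma^{\cO}_{ii}(0)\le1$.
From equation~(\ref{eq:district}) and $n/|\cM|\le1+2q$, we find
\begin{align}
JE\le\kappa\ln\frac1q+C.
\label{eq:up-sensor}
\end{align}

To use overpasses when $b>0$, we take the least admissible $\ell$ with $\ell^2\ge2/b$, so that $\ell^2\le16/b$.
There exist arbitrarily large simple $3$-regular graphs whose Laplacians have a spectral gap bounded below by an absolute constant~\cite{HLW}.
We take one with $N\ge1/s$ edges, subdivide each edge once, and attach a district at each new intersection by the free end of its gate.
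Deleting the $2N\le bn$ half-edges leaves a planar network, so our network belongs to $\cN_k(b)$.

We call the $3N$ half-edges and gates the core, and we denote the matrix of the core by $L_0$.
It also has a spectral gap of at least $c$.
To see this, given $\bm x$ on the core, let $y_v$ be its value on one chosen half-edge at the original vertex $v$.
For a core road $i$, let $v(i)$ be a nearest original vertex.
Both $\sum_{vw}(y_v-y_w)^2$, taken over the original edges, and $\sum_i(x_i-y_{v(i)})^2$ are at most $C\bm x^\T L_0\bm x$.
The gap of the original graph then gives $\sum_i(x_i-\bar y)^2\le C\bm x^\T L_0\bm x$, where $\bar y$ is the mean of $\bm y$.

Now let $\bm x$ be the Gaussian field on the whole network, modulo constants, with density proportional to $\exp(-\bm x^\T L\bm x/2)$.
The quadratic form is the sum of the forms of the core and of the districts.
Hence, the differences $x_i-x_o$ within a district are independent of the core and have covariance $\Gamma^{\{o\}}(0)$.
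If $\bar x$ denotes the mean over the core, equation~(\ref{eq:district}) gives
\begin{align*}
\tr G(s)\le\frac1s+\sum_{\lambda\ne0}\frac1\lambda\le\frac1s+\Ex\sum_{i\in V}(x_i-\bar x)^2
\le\frac1s+Nn_\ell(\kappa\ln\ell^2+C)+n_\ell\frac{3N}{c}.
\end{align*}
For independent random sensors, $\Ex\tr\Gamma^{\cO}(s)\le(1-q)\tr G(s)$.
Therefore, both with random sensors and with no sensors,
\begin{align}
JE\le\kappa\ln\frac1b+C.
\label{eq:up-overpass}
\end{align}

For designed sensors, we use equation~(\ref{eq:up-grid}), (\ref{eq:up-sensor}), or (\ref{eq:up-overpass}) according to whether $s$, $q$, or $b$ is the largest of the three.
For random sensors, we use equation~(\ref{eq:up-grid}) if $b\le s+q/\Lambda$ and equation~(\ref{eq:up-overpass}) otherwise.
Together with theorem~\ref{thm:lower}, this proves our second result.

\begin{theorem}\label{thm:sharp}
Let $k\in\{3,4,6\}$, $0<\xi\le J$, $0\le b\le1$, and $0<q\le1/2$.
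There is an absolute constant $C$ such that
\begin{align*}
\Big|JE_{\mathrm{des}}-\kappa\ln\frac1{\xi/J+b+q}\Big|\le C,\qquad
\Big|JE_{\mathrm{rand}}-\kappa\ln\frac1{\xi/J+b+q/\ln(e/q)}\Big|\le C.
\end{align*}
Both upper bounds are attained by arbitrarily large connected networks.
For $b=0$ and random sensors, these networks can be taken to be pieces of the honeycomb, square, and triangular grids, respectively.
\end{theorem}

Consider, for example, planar cities with at most four-way intersections and $\xi/J\le q/\Lambda$.
Theorem~\ref{thm:sharp} becomes
\begin{align*}
E_{\mathrm{des}}=\frac{1}{8\pi J}\Big(\ln\frac1{1-p}+O(1)\Big),\qquad
E_{\mathrm{rand}}=\frac{1}{8\pi J}\Big(\ln\frac1{1-p}+\ln\ln\frac e{1-p}+O(1)\Big).
\end{align*}
In this regime the error grows without bound as $p\to1$, although the model is exactly correct.
Thus, on a planar network, a growth of the MSE with the missing rate is not in itself evidence of model errors.

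\section{Conclusion}\label{sec:conclusion}

We have determined, up to an additive $O(1/J)$, the least error of Bayesian traffic data reconstruction on networks with at most three, four, or six roads at an intersection, for $\xi\le J$ and $q\le1/2$.
An error of the mean-field order $1/J$ is possible only if $\xi/J+b+q$ stays bounded away from zero.
At this precision, an overpass is worth as much as a designed sensor, and a random sensor is worth a fraction $1/\ln(e/q)$ of either.

We have not computed the additive constant.
Our bounds therefore describe the regime of sparse sensors and strong interaction, and they do not give a numerical prediction at the missing rate $p=0.8$ used in reference~\cite{KYT}.
Two questions remain open.
The first is the optimal coefficient for $k=5$ and $k\ge7$, where we prove only the lower bounds.
The second is whether, for random sensors on planar networks, the regular grids are optimal in the constant term as well.

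\appendix

\section{Conformal Analysis of the Traffic Data Reconstruction Model}\label{app}

We prove proposition~\ref{prop}.
The case $a\ge1$ is trivial, and the inequality, multiplied by $n$, is additive over connected components.
We therefore assume that $a<1$ and that the network is connected.
We put
\begin{align*}
\vartheta:=\frac\pi k,\qquad\sigma:=\frac k2\cot\vartheta=\frac1{4\pi\kappa}.
\end{align*}

We turn the network into a surface by gluing regular polygons, as in references~\cite{BoSt,GR}.
The road variables become averages over the sides, as in the finite elements of Crouzeix and Raviart~\cite{CR}.
The comparison of networks with continuous conductors through cotangents goes back to Duffin~\cite{Duffin}.
We use two classical theorems of complex analysis.
By Koebe's uniformization theorem, a Riemann surface homeomorphic to a plane domain admits an injective holomorphic map into $\mathbb C$~\cite{AS}.
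By Bieberbach's inequality, an injective holomorphic function $f$ on a disk with center $w$ and radius $\delta$ satisfies $|f''(w)/f'(w)|\le4/\delta$~\cite{Pom}.

\subsection{Energy of One Intersection}

Let $P$ be the regular $k$-gon with unit sides, let $U\in H^1(P)$, and let $x_1,\ldots,x_k$ be the means of $U$ over the sides, in counterclockwise order.
We put $f_\alpha:=x_\alpha-k^{-1}\sum_\beta x_\beta$.
Since $\sum_\alpha f_\alpha=0$, we can assign values $\psi_\alpha$ of sum zero to the corners so that the increment along side $\alpha$ is $f_\alpha$.
We extend them to a function $\psi$ that vanishes at the center and is linear on each of the $k$ triangles spanned by the center and a side.

The Dirichlet integral of a linear function on a triangle is half the sum, over the edges, of the squared increment times the cotangent of the opposite angle.
The spectral gap of the $k$-cycle gives $\sum\psi_\alpha^2\le\sum f_\alpha^2/(4\sin^2\vartheta)$.
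Hence,
\begin{align*}
\int_P|\nabla\psi|^2=\frac{\cot2\vartheta}{2}\sum_\alpha f_\alpha^2+\tan\vartheta\sum_\alpha\psi_\alpha^2
\le\Big(\frac{\cot2\vartheta}{2}+\frac1{2\sin2\vartheta}\Big)\sum_\alpha f_\alpha^2=\frac{\cot\vartheta}2\sum_\alpha f_\alpha^2.
\end{align*}
The vector field $F=(\partial_2\psi,-\partial_1\psi)$ is divergence free, and its outward normal component on side $\alpha$ is $f_\alpha$.
Thus $\sum f_\alpha^2=\sum f_\alpha x_\alpha=\int_PF\cdot\nabla U$.
The Cauchy--Schwarz inequality leads to
\begin{align}
\sum_{\alpha<\beta}(x_\alpha-x_\beta)^2=k\sum_\alpha f_\alpha^2\le\sigma\int_P|\nabla U|^2.
\label{eq:polygon}
\end{align}

\subsection{Mapping of the Network into the Plane}

We fix a plane drawing of the network and take a copy of $P$ for each intersection.
We label distinct sides of this copy by the roads at the intersection, respecting their cyclic order.
Sides with the same label are glued isometrically and consistently with the orientation.
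Let $S$ be the union of the open polygons and the open glued sides.
It is a flat oriented surface, and hence a Riemann surface, and it is homeomorphic to a thin open neighborhood of the drawing.
By Koebe's theorem, there is an injective holomorphic map $\Phi:S\to\mathbb C$.

The side labeled $i$ and the centers of its two polygons span an open rhombus in $S$.
These rhombi are disjoint.
Each is a copy of the rhombus $W\subset\mathbb C$ with corners $\pm1/2$ and $\pm(\mathrm i/2)\cot\vartheta$, and the side corresponds to the interval $I=(-1/2,1/2)$.
Let $\rho$ be the inradius of $W$, and let $D$ be the closed disk of radius $\rho/2$ about $0$.
We denote the restriction of $\Phi$ to rhombus $i$ by $\Phi_i:W\to\mathbb C$, and we put $r_i:=|\Phi_i'(0)|$.
Let $\mu_i$ and $\nu_i$ be the images under $\Phi_i$ of the uniform probability measures on $I$ and on $D$, respectively.
We identify $\nu_i$ with its density and write $\mu_i(u)=\int u\,d\mu_i$.

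Integrating Bieberbach's inequality along radii of $D$ gives $|\Phi_i'|\ge e^{-4}r_i$ on $D$.
Therefore,
\begin{align}
\nu_i\le C/r_i^2,\qquad\text{and the $\nu_i$ have disjoint compact supports.}
\label{eq:density}
\end{align}
A point $w\in I$ is at distance $\rho(1-2|w|)$ from $\partial W$.
Integrating the same inequality along $I$ gives $|\Phi_i'(w)|\le r_i(1-2|w|)^{-2/\rho}$.
Hence $|\Phi_i(w)-\Phi_i(w')|\le r_i(1-2|w|)^{-2/\rho}(1-2|w'|)^{-2/\rho}$ for $w,w'\in I$.
Since $\ln(1-2|w|)$ is integrable on $I$,
\begin{align}
\iint\max\Big\{0,\ln\frac{|z-z'|}{r_i}\Big\}\,d\mu_i(z)\,d\mu_i(z')\le C.
\label{eq:logmoment}
\end{align}

Let $u\in C_c^\infty(\mathbb C)$ be real.
The function $U=u\circ\Phi$ is bounded and smooth, and conformal invariance gives $\int_S|\nabla U|^2\le\int_{\mathbb C}|\nabla u|^2$.
Its mean over side $i$ is $x_i:=\mu_i(u)$.
We sum equation~(\ref{eq:polygon}) over the polygons and discard the terms that involve unlabeled sides.
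We also apply the trace and Poincar\'e inequalities of the fixed domain $W$ on each rhombus.
This gives
\begin{align}
\bm x^\T L\bm x\le\sigma\int|\nabla u|^2,\qquad
\sum_{i\in V}\big(\mu_i(u)-\nu_i(u)\big)^2\le C_1\int|\nabla u|^2,
\label{eq:compare}
\end{align}
where $C_1$ depends only on $k$.
We define
\begin{align*}
\omega:=\frac{2a}\sigma\sum_{i\in V}\nu_i,\qquad\sigma':=\sigma+2aC_1.
\end{align*}
The function $\omega$ is nonnegative, bounded, and compactly supported, and $\int\omega=2an/\sigma$.
Since $x_i^2\le2\nu_i(u^2)+2(\mu_i(u)-\nu_i(u))^2$, equation~(\ref{eq:compare}) leads to
\begin{align}
\bm x^\T(a+L)\bm x\le\sigma'\int\big(|\nabla u|^2+\omega u^2\big).
\label{eq:form}
\end{align}

Let $H:=-\Delta+\omega$ on $L^2(\mathbb C)$.
For $m>0$ and $\eta$ in the Sobolev space $H^{-1}(\mathbb C)$, we put
\begin{align*}
N_\omega(\eta):=\langle\eta,(m+H)^{-1}\eta\rangle=\sup_{u\in C_c^\infty}\Big\{2\eta(u)-\int\big(|\nabla u|^2+(m+\omega)u^2\big)\Big\},
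\end{align*}
and we define $N_0$ in the same way with $\omega$ replaced by $0$.
The measure $\mu_i$ belongs to $H^{-1}(\mathbb C)$ by equation~(\ref{eq:compare}).
Since $G_{ii}(a)=\sup_{\bm x}\{2x_i-\bm x^\T(a+L)\bm x\}$, equation~(\ref{eq:form}) gives $\sigma'G_{ii}(a)\ge N_\omega(\mu_i)$.

The kernel of $(m-\Delta)^{-1}$ is $K_0(\sqrt m|z-z'|)/(2\pi)$, and the Bessel function satisfies $K_0(y)\ge-\ln y$ for all $y>0$.
From equation~(\ref{eq:logmoment}), we have
\begin{align*}
N_0(\mu_i)\ge\frac1{4\pi}\ln\frac1{mr_i^2}-C.
\end{align*}
The difference $\mathcal D:=N_0-N_\omega$ is a quadratic form with $0\le\mathcal D\le N_0$.
Therefore, by equation~(\ref{eq:compare}),
\begin{align*}
\mathcal D(\mu_i)\le2\mathcal D(\nu_i)+2N_0(\mu_i-\nu_i)\le2\mathcal D(\nu_i)+2C_1.
\end{align*}
We have thus shown that, for every $m>0$,
\begin{align}
\sigma'G_{ii}(a)\ge\frac1{4\pi}\ln\frac1{mr_i^2}-2\mathcal D(\nu_i)-C.
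\label{eq:pointwise}
\end{align}

\subsection{Choice of a Length Scale for Each Road}

It remains to choose $m=m_i$ for each road so that $\mathcal D(\nu_i)$ is bounded and $\sum_im_ir_i^2\le Can$.
We define
\begin{align*}
w_t:=\int_0^te^{-t'H}\omega\,dt',\qquad m_i:=\int_0^\infty\langle\nu_i,w_t\rangle^2\frac{dt}{t^2}.
\end{align*}
We have $m_i>0$, because $\langle\nu_i,w_t\rangle/t\to\langle\nu_i,\omega\rangle>0$ as $t\to0$.

Let $\varrho$ be the spectral measure of $H$ for the vector $\omega$.
Since $2u-u^2\le1$, the variational formula gives $\langle\omega,(\epsilon+H)^{-1}\omega\rangle\le\int\omega$ for every $\epsilon>0$.
Hence $\int\lambda^{-1}d\varrho(\lambda)\le\int\omega$.
Using $1-e^{-t\lambda}\le\min\{1,t\lambda\}$, we find
\begin{align*}
\int_0^\infty\|w_t\|_2^2\frac{dt}{t^2}=\int\frac{d\varrho(\lambda)}{\lambda^2}\int_0^\infty(1-e^{-t\lambda})^2\frac{dt}{t^2}\le2\int\frac{d\varrho(\lambda)}\lambda\le\frac{4an}\sigma.
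\end{align*}
By Jensen's inequality and equation~(\ref{eq:density}), $\sum_ir_i^2\langle\nu_i,w_t\rangle^2\le C\|w_t\|_2^2$.
Thus every $m_i$ is finite, and
\begin{align}
\sum_{i\in V}m_ir_i^2\le Can.
\label{eq:budget}
\end{align}

Next, we bound $\mathcal D(\nu_i)$.
The semigroup $e^{-tH}$ preserves positivity, and Duhamel's formula reads
\begin{align*}
e^{t\Delta}\nu_i-e^{-tH}\nu_i=\int_0^te^{(t-t')\Delta}\big(\omega\,e^{-t'H}\nu_i\big)\,dt'.
\end{align*}
It shows that $0\le e^{-tH}\nu_i\le e^{t\Delta}\nu_i\le1/(4\pi t)$.
Since the heat semigroup preserves integrals, it also shows that the integral of its left side over $\mathbb C$ is $\langle\nu_i,w_t\rangle$.
Therefore,
\begin{align*}
\|e^{t\Delta}\nu_i\|_2^2-\|e^{-tH}\nu_i\|_2^2\le\frac{\langle\nu_i,w_t\rangle}{2\pi t}.
\end{align*}
We write the resolvents as Laplace transforms and take $m=m_i$.
The Cauchy--Schwarz inequality gives
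\begin{align*}
\mathcal D(\nu_i)&=2\int_0^\infty e^{-2m_it}\big(\|e^{t\Delta}\nu_i\|_2^2-\|e^{-tH}\nu_i\|_2^2\big)\,dt\\
&\le\frac1\pi\int_0^\infty e^{-2m_it}\langle\nu_i,w_t\rangle\frac{dt}t
\le\frac1\pi\cdot\frac{\sqrt{m_i}}{\sqrt{4m_i}}=\frac1{2\pi}.
\end{align*}

Equation~(\ref{eq:pointwise}) now yields $\exp(-4\pi\sigma'G_{ii}(a))\le Cm_ir_i^2$.
By equation~(\ref{eq:budget}) and the concavity of $y\mapsto y^{\sigma/\sigma'}$, we finally obtain
\begin{align*}
\frac1n\sum_{i\in V}\exp\big(-4\pi\sigma G_{ii}(a)\big)\le(Ca)^{\sigma/\sigma'}\le Ca\cdot a^{-2aC_1/\sigma}.
\end{align*}
The last factor is bounded for $0<a<1$, and $4\pi\sigma=1/\kappa$.
This proves proposition~\ref{prop}.\qed

\begin{thebibliography}{99}
\bibitem{KYFT} S. Kataoka, M. Yasuda, C. Furtlehner, and K. Tanaka: Traffic data reconstruction based on Markov random field modeling. Inverse Problems 30 (2014); arXiv:1306.6482.
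\bibitem{KYT} S. Kataoka, M. Yasuda, and K. Tanaka: Bayesian reconstruction of missing observations. arXiv:1404.5793 (2014).
\bibitem{JS} J. Jonasson and O. Schramm: On the cover time of planar graphs. Electron. Commun. Probab. 5 (2000) 85--90.
\bibitem{GN} O. Gurel-Gurevich and A. Nachmias: Recurrence of planar graph limits. Ann. of Math. 177 (2013); arXiv:1206.0707.
\bibitem{BS} I. Benjamini and O. Schramm: Recurrence of distributional limits of finite planar graphs. Electron. J. Probab. 6 (2001).
\bibitem{Lee} J. R. Lee: Conformal growth rates and spectral geometry on distributional limits of graphs. arXiv:1701.01598.
\bibitem{KLPT} J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng: Metric uniformization and spectral bounds for graphs. Geom. Funct. Anal. 21 (2011); arXiv:1008.3594.
\bibitem{BV} E. Bolthausen and Y. Velenik: Critical behavior of the massless free field at the depinning transition. Commun. Math. Phys. 223 (2001).
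\bibitem{DPRZ} A. Dembo, Y. Peres, J. Rosen, and O. Zeitouni: Cover times for Brownian motion and random walks in two dimensions. Ann. of Math. 160 (2004).
\bibitem{Men} J. R. G. Mendon\c{c}a: Numerical evidence against a conjecture on the cover time of planar graphs. Phys. Rev. E 84 (2011) 022103.
\bibitem{MGS} Y. Ma, R. Garnett, and J. Schneider: $\Sigma$-optimality for active learning on Gaussian random fields. Advances in Neural Information Processing Systems 26 (2013).
\bibitem{MW} C. A. Micchelli and G. Wahba: Design problems for optimal surface interpolation. In: Approximation Theory and Applications, Academic Press (1981).
\bibitem{Sollich} P. Sollich: Learning curves for Gaussian processes. Advances in Neural Information Processing Systems 11 (1999).
\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber: Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
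\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson: Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006).
\bibitem{BoSt} P. L. Bowers and K. Stephenson: A ``regular'' pentagonal tiling of the plane. Conform. Geom. Dyn. 1 (1997).
\bibitem{GR} J. T. Gill and S. Rohde: On the Riemann surface type of random planar maps. Rev. Mat. Iberoam. 29 (2013).
\bibitem{CR} M. Crouzeix and P.-A. Raviart: Conforming and nonconforming finite element methods for solving the stationary Stokes equations I. RAIRO 7 (1973).
\bibitem{Duffin} R. J. Duffin: Distributed and lumped networks. J. Math. Mech. 8 (1959).
\bibitem{AS} L. V. Ahlfors and L. Sario: Riemann Surfaces. Princeton University Press (1960).
\bibitem{Pom} Ch. Pommerenke: Boundary Behaviour of Conformal Maps. Springer (1992).
\end{thebibliography}

\end{document}
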